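# Robust estimation of high order derivatives under outliers and breaks: a product law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative of order $\nu$ of a regression function can be estimated even when the data contain level shifts, kinks and other breaks of order less than $\nu$, in addition to outliers. We show that the costs of these anomalies multiply. The design is equispaced, the regression function is Hölder smooth, the errors are independent with median zero and mass near zero, and the anomalies may depend on the errors. With $m$ outliers, and piecewise polynomial disturbances of degrees $0,\dots,\nu-1$ having $k_0\ge\dots\ge k_{\nu-1}$ pieces, consistent estimation is possible if and only if $k_0\cdots k_{\nu-1}(m+\sqrt{nk_0})=o(n)$. We find the minimax rate throughout this range. We also find the exact minimax constant when the errors are symmetric and unimodal, the outliers dominate the noise, and the numbers of breaks diverge at different speeds. Finally, we characterize, up to a logarithmic factor, the risks attainable when the contamination is only known to belong to a finite list of models. There are numbers of outliers and of level shifts that can each be tolerated, although no single estimator tolerates both, even if they never occur in the same sample.

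*AMS Subject Classification:* Primary 62G35, Secondary 62G08, 62C20.

*Key words and phrases:* Robust Estimation, Derivatives, Level Shifts, Minimax Bias, Adaptation.

## 1 Introduction

Kernel estimators of the derivatives of a regression function $\varphi$ were studied by Gasser and Müller (1984). Härdle and Gasser (1985) pointed out that differentiation amplifies the effect of a bad observation, and introduced $M$-estimators of $\varphi'$. Boente, Fraiman and Meloche (1997) treated $\varphi''$ in order to build a robust plug-in bandwidth. Boente and Rodriguez (2006) obtained consistent and asymptotically normal estimators of $\varphi^{(\nu)}$ for every $\nu$. Their theorems assume i.i.d. symmetric errors, and leave open the question behind this line of work: how much anomalous data can an estimator of $\varphi^{(\nu)}$ withstand?

For a derivative, outliers are only part of this question. A level shift may alter half of the observations, yet it changes the first derivative at a single point. A kink does the same to the second derivative. Thus there are $\nu+1$ kinds of anomalies that an estimator of $\varphi^{(\nu)}$ may hope to resist. Several of them occur together in practice. For example, the velocity of a GPS station must be estimated from positions containing both outliers and undocumented offsets. See Gazeaux et al. (2013), and Blewitt et al. (2016) for an estimator designed to resist both.

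The minimax theory known to us deals with outliers alone. Du et al. (2018) studied nonparametric regression under Huber's contamination, while Zhao and Wan (2023) and Li and Neykov (2026) considered adversarial outliers. In these results the risk is the sum of a sampling term and a contamination term. Liu and Gao (2019) showed that, in density estimation, one cannot adapt to both smoothness and the amount of arbitrary contamination. Methods for separating a smooth function from a step function are proposed and reviewed by Pein (2021).

We show that different kinds of anomalies reinforce each other. The mechanism is easily seen when $\nu=1$. Subtracting a staircase with $k$ steps from a line of slope $\delta$ leaves a sawtooth of height $\delta/k$. In noise of unit scale, the sawtooth can be erased by altering about $n\delta/k$ observations. Hence $m$ outliers and $k$ level shifts hide a slope of order $mk/n$. Each further kind of break contributes another factor. We prove three results, for an equispaced design and Hölder smoothness.

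1. This product determines the minimax rate for all numbers of anomalies that permit consistency, when the anomalies may depend on the errors (Theorems 3.1 and 3.2).
2. An estimator based on residual signs attains the exact minimax constant, simultaneously for all symmetric unimodal error densities continuous at zero. This requires that the outliers dominate the noise and that the numbers of breaks diverge at different speeds (Theorem 4.1). It is a counterpart for derivatives of the theorem of Huber (1964) that the median minimizes the maximum bias.
3. A condition on pairs of models describes, up to a logarithmic factor, all the risks that one estimator can attain over a finite family of models (Theorem 5.1). It shows that resistance to outliers and resistance to level shifts conflict, and it gives the exact exponent of the price of not knowing the contamination.

We borrow several ideas. Confidence sets defined by residual signs appear in Davies and Kovac (2001) and Dümbgen and Johns (2004), and the robustness of minimum distance methods is due to Donoho and Liu (1988). The constant for approximation by one piecewise polynomial with free knots is classical; see Burchard and Hale (1975). What is needed here is a sharp inequality for a *sum* of piecewise polynomials of different degrees, each with its own free knots, that holds uniformly over the function approximated. Our treatment of adaptation uses estimators indexed by pairs, as in Goldenshluger and Lepski (2011), and lower bounds between two classes, as in Cai and Low (2005).

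Section 2 introduces the model and the estimator. Rates are given in Section 3, the exact risk in Section 4 and adaptation in Section 5. Section 6 contains some final comments, and the proofs are collected in the Appendix.

## 2 The model and the estimator

Fix an integer $\nu\ge1$ and a real number $\beta>\nu$. For $\alpha>0$, let $\Sigma(\alpha,L)$ be the class of functions $G$ on a given interval such that $|G^{(p)}(x)-G^{(p)}(x')|\le L|x-x'|^{\alpha-p}$, where $p=\lceil\alpha\rceil-1$. The letters $c$ and $C$ denote positive constants that depend only on $\beta$ and $\nu$ and may change from line to line.

We observe
$$y_i=\varphi(t_i)+s(t_i)+o_i+u_i,\qquad t_i=i/n,\quad 1\le i\le n, \tag{1}$$
where the $u_i$ are errors. Given $\theta=(L,m,k_0,\dots,k_{\nu-1})$, with $L\ge0$, we say that *model $\theta$ holds* if

- $\varphi\in\Sigma(\beta,L)$ on $[0,1]$;
- at most $m$ of the $o_i$ are nonzero;
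- $s=s_0+\dots+s_{\nu-1}$, where $s_j$ is a polynomial of degree at most $j$ on each member of a partition of $[0,1]$ into at most $k_j$ intervals.

Thus $s_0$ describes level shifts and $s_1$ changes of slope, while $k_j=1$ means that $s_j$ has no break. The positions and sizes of the anomalies are unrestricted. As in the replacement model of Donoho and Huber (1983), $s$ and $o$ may be chosen after the errors have been seen. The function $\varphi$ is not random.

We assume $n\ge k_0\ge\dots\ge k_{\nu-1}\ge1$ and write
$$\Pi=k_0k_1\cdots k_{\nu-1}.$$
The ordering affects only constants, since a piecewise polynomial of degree $j$ is also one of any higher degree.

To estimate $\varphi^{(\nu)}(t)$, choose a bandwidth $h\in(0,1]$, an integer $K\ge1$ and a number $z\ge1$. Let $W=[t-h,t+h]\cap[0,1]$, let $n_W$ be the number of design points in $W$, and put
$$\lambda=C_0\sqrt{n_W(K+z)},$$
where $C_0$ is the absolute constant of Lemma P.1. A pair $(\tilde\varphi,\tilde s)$ allowed by model $\theta$ is called *compatible* if
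$$\sum_{l}\Big|\sum_{t_i\in I_l}\operatorname{sign}\big(y_i-\tilde\varphi(t_i)-\tilde s(t_i)\big)\Big|\le 2m+\lambda \tag{2}$$
for every family of at most $K$ disjoint intervals $I_l\subset W$. The estimator is
$$\widehat\varphi^{(\nu)}(t)=\tfrac12\big\{\inf\tilde\varphi^{(\nu)}(t)+\sup\tilde\varphi^{(\nu)}(t)\big\}, \tag{3}$$
where the infimum and supremum run over the compatible pairs. It is set to zero if either is infinite.

The *risk* of an estimator of $\varphi^{(\nu)}(t)$ in model $\theta$ is the smallest $x$ such that its absolute error exceeds $x$ with probability at most $1/4$, for every $\varphi$ and every contamination allowed by $\theta$.

## 3 Consistency and rate of convergence

We use the following assumptions.

**C.1.** Model $\theta$ holds.

**C.2.** The errors are independent, and $P(u_i>0)=P(u_i<0)=1/2$. For some $\sigma>0$, both $P(0<u_i<x)$ and $P(-x<u_i<0)$ are at least $x/(4\sigma)$ for $0<x\le\sigma$.

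No moments, symmetry or common distribution are required. Normal and Cauchy errors of scale $\sigma$ satisfy **C.2**. For $z\ge0$, define
$$V_z(h)=\frac{\sigma\,\Pi}{h^{\nu}}\left(\sqrt{\frac{k_0+z}{nh}}+\frac{m}{nh}\right),\qquad R_z(\theta)=\min_{0<h\le1}\max\{Lh^{\beta-\nu},V_z(h)\}. \tag{4}$$
If $h_z$ is the largest $h\in(0,1]$ with $Lh^{\beta-\nu}\le V_z(h)$, then $R_z=V_z(h_z)$. Write $V=V_0$ and $R=R_0$, and note that $R\le R_z\le\sqrt{1+z}\,R$.

**Theorem 3.1.** *There are constants $c_0,K_0,C$, depending only on $\beta$ and $\nu$, with the following property. Assume **C.1** and **C.2**, and let $z\ge1$ satisfy $R_z\le c_0\sigma$. Take $h=h_z$ and $K=K_0k_0$. Then, for each $t\in[0,1]$,*
$$|\widehat\varphi^{(\nu)}(t)-\varphi^{(\nu)}(t)|\le CR_z$$
*with probability at least $1-e^{-z}$. With probability at least $1-n^2e^{-z}$, the bound holds for all $t\in[0,1]$ at once.*

**Theorem 3.2.** *If the errors are i.i.d. $N(0,\sigma^2)$, then for each $t\in[0,1]$ every estimator has risk at least $c\min\{R(\theta),\sigma\}$ in model $\theta$.*

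Hence $R$ is the minimax rate whenever it is small compared with $\sigma$. For $L=\sigma=1$ and $R\le1$,
$$R\asymp\left(\frac{k_0\Pi^2}{n}\right)^{\frac{\beta-\nu}{2\beta+1}}+\left(\frac{m\,\Pi}{n}\right)^{\frac{\beta-\nu}{\beta+1}}. \tag{5}$$

**Corollary 3.1.** *Fix $L$ and $\sigma$, and let $m$ and the $k_j$ depend on $n$. If*
$$k_0k_1\cdots k_{\nu-1}\big(m+\sqrt{nk_0}\big)=o(n), \tag{6}$$
*then under **C.1** and **C.2** the estimator of Theorem 3.1 with $z=4\log n$ converges to $\varphi^{(\nu)}$ uniformly on $[0,1]$, almost surely. If (6) fails and the errors are $N(0,\sigma^2)$, then no estimator has risk tending to zero, at any $t$.*

**Remark 3.1.** The term $m\Pi$ does not come from allowing the anomalies to depend on the errors. When it dominates, the lower bound also holds with nonrandom breaks and with outliers whose positions and values are independent of the errors; see Remark P.1. When the other term dominates, our proof uses level shifts that depend on the errors.

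## 4 The exact asymptotic risk

In this section $t\in(0,1)$ and $L>0$ are fixed, as is an integer $1\le d\le\nu$, the number of kinds of breaks present. We assume the following as $n\to\infty$.

**N.1.** The errors are i.i.d. with a fixed symmetric unimodal density $f$, finite and continuous at zero.

**N.2.** $k_j=1$ for $j\ge d$, $\;k_{d-1}\to\infty$, and $k_j/k_{j+1}\to\infty$ for $j<d-1$.

**N.3.** $m\ge1$, $\;w_n:=(m\Pi/n)^{1/(\beta+1)}\to0$, and $nw_nk_0=o(m^2)$.

Assumption **N.3** says that the second term of (5) tends to zero and dominates the first. Write $\|G\|_q=(\int|G|^q)^{1/q}$, also for $q<1$, and define
$$\kappa=\inf\big\{\|G\|_{1/(d+1)}:\ G\in\Sigma(\beta-d,1)\text{ on }\mathbb R,\ G^{(\nu-d)}(0)=1\big\}.$$
Lemma P.5 shows that $0<\kappa<\infty$. Put
$$B_n=L\left(\frac{4^d(d+1)^d}{d!\,\kappa}\cdot\frac{m\,k_0\cdots k_{d-1}}{L\,f(0)\,n}\right)^{\frac{\beta-\nu}{\beta+1}}. \tag{7}$$

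**Theorem 4.1.** *Assume **C.1** and **N.1** to **N.3**, and let $0<\epsilon<1$.*

*(a) Let $\omega_n\to\infty$ so slowly that $\omega_nw_n\to0$ and $\omega_n^2nw_nk_0=o(m^2)$. Take $h=\omega_nw_n$, $K=\lceil\omega_nk_0\rceil$ and $z=\omega_n$. Then, uniformly over the model,*
$$P\big(|\widehat\varphi^{(\nu)}(t)-\varphi^{(\nu)}(t)|>(1+\epsilon)B_n\big)\to0 .$$

*(b) For every estimator, even one that knows $f$, the supremum over the model of the probability of an error of at least $(1-\epsilon)B_n$ is at least $1/2-o(1)$. This remains true if $s$ is required to be nonrandom.*

*In particular, the minimax risk is $(1+o(1))B_n$.*

**Remark 4.1.** The estimator in (a) does not depend on $f$. If $d=\nu$ and $\beta-\nu\le1$, every admissible $G$ dominates $(1-|x|^{\beta-\nu})_+$, which is therefore extremal. For $\beta=\nu+1$ this gives $\kappa=\{2(\nu+1)/(\nu+2)\}^{\nu+1}$. For instance, under the assumptions of the theorem, the minimax risk for a first derivative with Lipschitz constant $L$ is asymptotic to
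$$\left(\frac{9L^2\,m\,k_0}{2f(0)\,n}\right)^{1/3}.$$

## 5 Unknown contamination

The estimator (3) uses $\theta$. We now ask what a single estimator can achieve when $\beta$ and $\sigma$ are known, but $\theta$ is only known to lie in a finite set $\Theta$. Since $L$ is a coordinate of $\theta$, this includes the choice of a bandwidth from the data. Let $\theta\vee\theta'$ denote the coordinatewise maximum, and let $\Lambda=\sqrt{\log(4|\Theta|)}$.

**Theorem 5.1.** *Fix $t\in[0,1]$ and a function $\rho:\Theta\to(0,\infty)$.*

*(a) Assume **C.2** and $\max\rho\le c\sigma/\Lambda$. If*
$$\rho(\theta)+\rho(\theta')\ge R(\theta\vee\theta')\qquad\text{for all }\theta,\theta'\in\Theta,$$
*then there is one estimator whose risk is at most $C\Lambda\rho(\theta)$ in every model $\theta\in\Theta$.*

*(b) Suppose that, with i.i.d. $N(0,\sigma^2)$ errors, an estimator has risk at most $\rho(\theta)$ in every model $\theta\in\Theta$. Then*
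$$\rho(\theta)+\rho(\theta')\ge c\min\{R(\theta\vee\theta'),\sigma\}\qquad\text{for all }\theta,\theta'\in\Theta .$$

Thus protection against two kinds of anomalies separately is as hard as protection against both together.

**Corollary 5.1.** *Fix $L$ and $\sigma$, and let the errors be $N(0,\sigma^2)$. Consider a model with $m=o(n)$ outliers and no breaks, and a model with level shifts only and $k_0=o(n^{1/3})$. Each admits an estimator with risk tending to zero. A single estimator has this property in both if and only if $mk_0=o(n)$.*

For example, one can resist $n^{0.9}$ outliers or $n^{0.2}$ level shifts, but one has to choose which. The next result measures the loss over all contaminations. Let $r_n=n^{-(\beta-\nu)/(2\beta+1)}$ be the rate for clean data.

**Corollary 5.2.** *Let $L=\sigma=1$, $n\ge16$, and*
$$\tau=1+\frac{\nu(2\beta+1)}{(2\nu+1)(\beta+1)} .$$
*Under **C.2**, there is one estimator whose risk is at most*
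$$C\sqrt{\log\log n}\;\,r_n\,\big(R(\theta)/r_n\big)^{\tau}$$
*for all $m,k_0,\dots,k_{\nu-1}$ for which this bound is at most $c$. With $N(0,1)$ errors, the statement is false for every exponent smaller than $\tau$, even if $\sqrt{\log\log n}$ is replaced by any power of $\log n$.*

## 6 Concluding Remarks

The number of outliers that an estimator of a derivative can tolerate is not a sufficient measure of its robustness. By Corollary 5.1, that number can be made close to $n$ only by giving up resistance to many level shifts.

The plug-in bandwidth discussed by Boente and Rodriguez (2006) requires a consistent estimate of $\int_0^1(\varphi^{(\nu)})^2$. In our setting, (6) is the exact condition for one to exist. If it holds, $n^{-1}\sum_i\widehat\varphi^{(\nu)}(t_i)^2$ is strongly consistent by Corollary 3.1. If it fails, apply the proof of Theorem 3.2 with $L=0$ and add $x^\nu/\nu!$ to both regression functions. Along a subsequence, the values $1$ and $(1+\delta)^2$ of the integral cannot then be reliably distinguished, for some fixed $\delta>0$.

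We have not addressed the efficient computation of (3). We have also not found the exact constant when the numbers of breaks of different orders are comparable, or when the noise is not negligible.

## P Appendix: Proofs

**Lemma P.1.** *Let the errors be independent. There is an absolute constant $C_0$ such that the following event $\Omega$ has probability at least $1-e^{-z}$. For every family of at most $K$ disjoint intervals $I_l\subset W$, all signs $e_l$ and all real $x_l$,*
$$\Big|\sum_le_l\sum_{t_i\in I_l}\big\{\operatorname{sign}(u_i+x_l)-E\operatorname{sign}(u_i+x_l)\big\}\Big|\le\lambda .$$

**Proof.** Let $\mathcal C$ be the class of planar sets $\bigcup_{l\le K}I_l\times H_l$, where the $I_l$ are disjoint intervals and the $H_l$ are open or closed upper half-lines. On $D$ given points, the intervals can be selected in at most $\binom{D+2K}{2K}$ ways. The half-lines can then be selected in at most $(1+D/K)^K$ ways. The product is less than $2^D$ when $D/K$ exceeds an absolute constant, so $\mathcal C$ has Vapnik–Chervonenkis dimension $O(K)$.

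Symmetrization and Dudley's entropy bound show that, for $N$ independent points and a class of dimension $v$, the expected supremum of the absolute centred counts is $O(\sqrt{Nv})$. See Devroye and Lugosi (2001, Chapters 3 and 4); the argument does not require a common distribution. By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{Nz/2}$ with probability at most $e^{-z}$.

Apply this to the points $(t_i,u_i)$ with $t_i\in W$. Since $\operatorname{sign}(u+x)=1_{\{u>-x\}}+1_{\{u\ge-x\}}-1$, the sum in the lemma is a signed sum of four centred counts of sets in $\mathcal C$. $\square$

An *$N$-step minorant* of a function $G$ is a function $a=\sum_la_l1_{I_l}$, with at most $N$ disjoint open intervals $I_l$ and levels $a_l\ge0$. We require that, whenever $a_l>0$, either $G\ge a_l$ throughout $I_l$ or $G\le-a_l$ throughout $I_l$. Put
$$\chi(x)=2\min_i\min\{P(0<u_i<x),\,P(-x<u_i<0)\}.$$

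**Lemma P.2.** *Assume **C.1** and $P(u_i>0)=P(u_i<0)=1/2$. On $\Omega$, the true pair $(\varphi,s)$ is compatible. Moreover, if $(\tilde\varphi,\tilde s)$ is compatible and $a$ is a $K$-step minorant of $\Delta=\varphi+s-\tilde\varphi-\tilde s$ on $W$, then*
$$n\int\chi(a(x))\,dx\le4m+2\lambda+K. \tag{P.1}$$

**Proof.** The outliers change the left side of (2) by at most $2m$. The first claim therefore follows from Lemma P.1 with $x_l=0$.

For the second, discard the steps of level zero and let $e_l$ be the sign of $\Delta$ on $I_l$. Monotonicity of the sign function and (2) give
$$\sum_le_l\sum_{t_i\in I_l}\operatorname{sign}(u_i+e_la_l)\le\sum_le_l\sum_{t_i\in I_l}\operatorname{sign}(u_i+\Delta(t_i))\le4m+\lambda .$$
Now apply Lemma P.1. We have $e\,E\operatorname{sign}(u_i+ex)\ge\chi(x)$ for $e=\pm1$ and $x\ge0$. Each $I_l$ contains at least $n|I_l|-1$ design points, and $\chi\le1$. This proves (P.1). $\square$

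The next lemma passes from a derivative to the function itself, with the sharp constant. For $0<q\le1$, put
$$q'=\frac{q}{1+q},\qquad \gamma_q=\frac1{2(1+q)^{1/q}} .$$
If $q=1/(j+1)$, then $q'=1/(j+2)$. Also,
$$\Gamma_d:=\prod_{j=0}^{d-1}\gamma_{1/(j+1)}=\frac{d!}{2^d(d+1)^d}.$$

**Lemma P.3.** *Let $G$ be continuously differentiable on an interval $J$ outside a set of at most $k$ points, and let $a$ be an $N$-step minorant of $G'$ outside that set. Let $k'\ge1$ be an integer and $0<\epsilon<1$. Then $G$ has a minorant $a^*$ with at most $C_{q,\epsilon}(N+k+k')$ steps such that*
$$\|a^*\|_q\ge\frac{(1-\epsilon)\gamma_q\|a\|_{q'}}{N+k+k'},\qquad\|a^*\|_\infty\le\frac{|J|\,\|a\|_\infty}{k'} .$$

**Proof.** Cut the steps of $a$ at the exceptional points and at the points dividing $J$ into $k'$ equal parts. This leaves at most $N'=N+k+k'$ intervals with positive levels $a_l$ and lengths $\ell_l\le|J|/k'$.

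On each interval $G$ is strictly monotone. Let $x_l$ be its zero or, if it has none, the endpoint at which $|G|$ is smallest. Then $|G(x)|\ge a_l|x-x_l|$, and $G$ has constant sign on either side of $x_l$. The integral of $(a_l|x-x_l|)^q$ over the interval is smallest when $x_l$ is the midpoint, in which case it equals $\gamma_q^qa_l^q\ell_l^{1+q}$. By convexity,
$$\sum_la_l^q\ell_l^{1+q}=\sum_l(a_l^{q'}\ell_l)^{1+q}\ge (N')^{-q}\Big(\sum_la_l^{q'}\ell_l\Big)^{1+q}=(N')^{-q}\|a\|_{q'}^q .$$

Finally, on each side of $x_l$, replace $a_l|x-x_l|$ by its lower approximation with $b$ equal steps. By scaling, the integral of the $q$-th power is multiplied by a factor that depends only on $b$ and $q$, and that tends to one as $b\to\infty$. Choose $b$ large enough. $\square$

We apply this lemma repeatedly to $\Delta$. Write $g=\varphi-\tilde\varphi\in\Sigma(\beta,2L)$ and, away from the breakpoints,
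$$\Delta_j=g^{(j)}+\sum_{i\ge j}(s_i-\tilde s_i)^{(j)},\qquad0\le j\le\nu .$$
Then $\Delta_0=\Delta$, $\Delta_\nu=g^{(\nu)}$, and
$$\Delta_j'=\Delta_{j+1}\quad\text{outside a set of at most }2(k_j+\dots+k_{\nu-1})\text{ points}. \tag{P.2}$$

**Lemma P.4.** *Let $G\in\Sigma(\alpha,L)$ on a closed interval of length $w$. Then $w^j\|G^{(j)}\|_\infty\le C_\alpha(\|G\|_\infty+Lw^\alpha)$ for all integers $0\le j<\alpha$. If $\|G\|_\infty\ge Lw^\alpha$, then $|G|\ge\|G\|_\infty/2$ on a subinterval of length $c_\alpha w$.*

**Proof.** Let $P$ be the Taylor polynomial of $G$ of degree $\lceil\alpha\rceil-1$ at an endpoint. Then $\|(G-P)^{(j)}\|_\infty\le Lw^{\alpha-j}$. Equivalence of norms on polynomials gives $w^j\|P^{(j)}\|_\infty\le C_\alpha\|P\|_\infty$, and the first claim follows. Under the additional hypothesis,
$$|G(x)-G(x')|\le 2C_\alpha\|G\|_\infty(|x-x'|/w)^{\min(\alpha,1)},$$
which proves the second. $\square$

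**Proof of Theorem 3.1.** Take $c_0\le1$. Since $V_z(h)\le\sigma$, we have $nh\ge k_0+z$. Hence $n_W\le3nh$. Also $h\le|W|\le2h$.

Work on $\Omega$, and suppose that a compatible pair has $|g^{(\nu)}(t)|\ge MR_z$, where $M$ is a large constant. Since $R_z\ge Lh^{\beta-\nu}$, Lemma P.4 gives a one-step minorant of $\Delta_\nu$ with level $MR_z/2$ and length at least $ch$.

For $j=\nu-1,\dots,0$, apply Lemma P.3 to $\Delta_j$ on $W$, with $q=1/(j+1)$, $k'=k_j$ and $\epsilon=1/2$. By (P.2) and the ordering of the $k_j$, the minorant of $\Delta_j$ has at most $Ck_j$ steps. This determines $K_0$. The final minorant $a$ satisfies
$$\|a\|_1\ge\frac{cMR_zh^{\nu+1}}{\Pi},\qquad\|a\|_\infty\le\frac{CMR_zh^\nu}{\Pi}\le CMc_0\sigma ,$$
with constants that do not depend on $M$.

If $CMc_0\le1$, then **C.2** gives $\chi(a)\ge a/(2\sigma)$. As $R_z=V_z(h)$, the left side of (P.1) is at least
$$cM\big\{\sqrt{nh(k_0+z)}+m\big\}.$$
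The right side is at most $C\{\sqrt{nh(k_0+z)}+m\}$. Choosing first $M$ and then $c_0$ yields a contradiction.

Thus all compatible values of $\tilde\varphi^{(\nu)}(t)$ lie within $MR_z$ of the truth, and at least one exists. For the uniform statement, note that $\Omega$ depends on $t$ only through the set of design points in $W$. There are at most $n^2$ such sets. $\square$

**Proof of Theorems 3.2 and 5.1(b).** Theorem 3.2 is the case $\theta=\theta'$ of Theorem 5.1(b). Let $L,m,k_j,V,R$ refer to $\theta\vee\theta'$, and put $R'=\min(R,\sigma)$.

*Step 1: the perturbation.* Let $h$ be the smallest number in $(0,1]$ with $V(h)\le R'$, or $h=1$ if there is none. In both cases $R'\le V(h)$ and $nh\ge k_0$. If $h<1$, then $V<R$ to the right of $h$, so (4) implies $Lh^{\beta-\nu}\ge R'$.

Let $\delta=\epsilon R'$, where $\epsilon$ is a small constant. If $h<1$, put $g(x)=\delta h^\nu\zeta((x-t)/h)$, where $\zeta$ is a fixed smooth function supported in $(-1/2,1/2)$ with $\zeta^{(\nu)}(0)=1$. If $h=1$, put $g(x)=\delta(x-t)^\nu/\nu!$. Then $g\in\Sigma(\beta,L)$, $g^{(\nu)}(t)=\delta$, and $|g^{(j)}|\le C\delta h^{\nu-j}$ for $j\le\nu$. On $[0,1]$, the function $g$ vanishes outside a subinterval $I$ of length $h$.

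*Step 2: the breaks.* Start from $D_\nu=g$ and define $D_j=D_{j+1}-v_j$ for $j=\nu-1,\dots,0$, as follows. If $k_j<8$, let $v_j=0$. Otherwise divide $I$ into $n_j$ equal cells, where $n_j$ is the largest power of two not exceeding $k_j/4$. These partitions become finer as $j$ decreases. On each cell, let $v_j$ be the Taylor polynomial of degree $j$ of $D_{j+1}$ at the midpoint, and let $v_j=0$ outside $I$. Then $v_j$ has at most $k_j/2$ pieces.

Induction gives
$$|D_j^{(j)}|\le \frac{C\delta h^{\nu-j}}{k_j\cdots k_{\nu-1}}.$$
Hence $D=D_0$ vanishes outside $I$ and satisfies
$$|D|\le\xi:=C\epsilon\sigma\left(\sqrt{\frac{k_0}{nh}}+\frac m{nh}\right).$$
If $k_0\ge8$, the bound for $j=1$ also shows that $D$ has variation at most $C\xi$ on each of the $n_0$ cells. Identify $D$ with the vector $(D(t_i))$.

*Step 3: a coupling.* We construct two $N(0,\sigma^2I_n)$ vectors $u$ and $u'$ such that, with probability at least $3/4$,
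$$D+u=u'+o+s^*. \tag{P.3}$$
Here $o$ has at most $m$ nonzero entries and $s^*$ is a step function with at most $k_0/2$ breakpoints. Recall that $N(x,\sigma^2)$ and $N(0,\sigma^2)$ can be coupled so that they differ with probability at most $|x|/\sigma$.

Suppose first that $m\ge\sqrt{nhk_0}$. Couple $D+u$ and $u'$ coordinate by coordinate. The expected number of differences is at most $2nh\xi/\sigma\le C\epsilon m$. Markov's inequality gives (P.3) with $s^*=0$.

Suppose next that $m<\sqrt{nhk_0}$, and put $b=nh/k_0\ge1$. Then $\xi\le C\epsilon\sigma/\sqrt b$. If $k_0<8$, the Euclidean norm of $D$ is at most $C\epsilon\sigma$, and (P.3) holds with $o=s^*=0$.

If $k_0\ge8$, bisect the design points of each cell recursively, as evenly as possible. To each set that is split, attach the unit vector that is constant on its two halves and has sum zero. Together with the normalized constant vector, these form an orthonormal basis for the cell.

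A set split at depth $i$ has at most $Cb2^{-i}$ points. The corresponding coefficient of $D$ is at most the square root of this number times the oscillation of $D$ on the set. The oscillations at a given depth sum to at most $C\xi$ in each cell. Therefore the absolute coefficients of $D$, over all cells, sum to at most
$$Ck_0\sqrt b\,\xi\sum_{i\ge0}2^{-i/2}\le C\epsilon\sigma k_0 .$$
Couple $D+u$ and $u'$ coefficient by coefficient, and take $u=u'$ outside $I$. The expected number of differing coefficients is at most $C\epsilon k_0$. Each contributes at most three breakpoints, so Markov's inequality gives (P.3) with $o=0$.

In all cases, set $o=s^*=0$ when the construction exceeds the stated limits.

*Step 4: conclusion.* Equation (P.3) reads $g-\sum_jv_j+u=u'+o+s^*$. Assign the left side to model $\theta$ and the right side to model $\theta'$. Move each of $g,v_j,o,s^*$, changing its sign if necessary, to a side whose model has the larger corresponding parameter. The two sides are now admissible samples from the two models. They coincide with probability at least $3/4$, and their values of $\varphi^{(\nu)}(t)$ differ by $\delta$.

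With positive probability, the samples coincide and the estimator has errors at most $\rho(\theta)$ and $\rho(\theta')$, respectively. Hence $\delta\le\rho(\theta)+\rho(\theta')$. $\square$

**Remark P.1.** When $\theta=\theta'$, the first case of Step 3 can instead use the construction of Huber (1964). Let $p_i$ and $p_i'$ be the densities of $D(t_i)+u_i$ and $u_i'$, and let $\pi_i$ be their total variation distance. With probability $\pi_i/(1+\pi_i)$, replace observation $i$ by an independent draw from $(p_i'-p_i)_+/\pi_i$ in the first sample, and from $(p_i-p_i')_+/\pi_i$ in the second. Both then have density $\max(p_i,p_i')/(1+\pi_i)$, and the expected number of replacements is at most $C\epsilon m$.

**Proof of Corollary 3.1.** Since $V_z(1)\le V_z(h)\le h^{-\nu-1}V_z(1)$, we have $R_z\to0$ if and only if $V_z(1)\to0$. Condition (6) says that $V(1)\to0$, so necessity follows from Theorem 3.2.

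Now let $z=4\log n$. If $k_0\ge z$, then $V_z(1)\le2V(1)$. Otherwise $V_z(1)\le V(1)+\sigma z^{\nu+1/2}/\sqrt n$. Thus (6) implies $R_z\to0$. Apply Theorem 3.1 and the Borel–Cantelli lemma. $\square$

Two more lemmas are needed for Theorem 4.1.

**Lemma P.5.** *Let $\alpha=\beta-d$, $\mu=\nu-d$ and $q=1/(d+1)$.*

*(a) We have $0<\kappa<\infty$, and the infimum defining $\kappa$ is unchanged if $G$ is required to have compact support.*

*(b) For each $\epsilon\in(0,1)$ there are $T,N,M<\infty$ with the following property. Every $G\in\Sigma(\alpha,1)$ on $[-T,T]$ with $|G^{(\mu)}(0)|\ge1$ has an $N$-step minorant $a$ such that $\|a\|_q\ge(1-\epsilon)\kappa$ and $\|a\|_\infty\le M$.*

**Proof.** A suitably dilated smooth bump shows that $\kappa<\infty$. By Lemma P.4, on every interval of length one,
$$\max_{j<\alpha}\|G^{(j)}\|_\infty\le C(1+\|G\|_q)\qquad\text{for }G\in\Sigma(\alpha,1). \tag{P.4}$$
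Let $\kappa_T\le\kappa$ be the infimum with $[-T,T]$ in place of $\mathbb R$. By (P.4) and the Arzelà–Ascoli theorem, near minimizers for $T\to\infty$ have a subsequence that converges locally uniformly, together with the derivatives of order less than $\alpha$. The limit $G_0$ is admissible on $\mathbb R$, and Fatou's lemma gives $\|G_0\|_q\le\lim\kappa_T$. Hence $\kappa_T\uparrow\kappa=\|G_0\|_q>0$.

By (P.4), the derivatives of $G_0$ of order less than $\alpha$ are bounded. Let $\psi$ be a smooth compactly supported function with $0\le\psi\le1$, equal to one near zero. Leibniz's rule shows that $G_T(x)=\psi(x/T)G_0(x)$ belongs to $\Sigma(\alpha,1+o(1))$ as $T\to\infty$. Since $\alpha>\mu$, the function $b^{-\mu}G_T(bx)$ is admissible for a suitable $b=1-o(1)$. This proves (a).

For (b), we may divide $G$ by $G^{(\mu)}(0)$. Fix $T$ with $\kappa_T\ge(1-\epsilon/2)\kappa$. If $\|G\|_\infty>M$ and $M$ is large, Lemma P.4 gives a suitable one-step minorant of level $M/2$. The remaining functions form a bounded equicontinuous family. For them, take the infimum of $|G|$ on each cell of a sufficiently fine fixed grid. $\square$

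**Lemma P.6.** *Partition $[0,1]$ into $N$ intervals. Suppose that on each of them $a$ is constant and $G$ is continuously differentiable, with $|G'|\le a$. For every integer $k\ge1$ and every $\epsilon>0$, there is a step function $v$ with at most $k+N$ pieces, and a step function $a^*$ with at most $C_{q,\epsilon}(k+N)$ pieces, such that*
$$|G-v|\le a^*,\qquad\|a^*\|_q\le(1+\epsilon)\gamma_q\|a\|_{q'}/k .$$
*The partition of $a^*$ refines those of $v$ and $a$.*

**Proof.** Let $I_l$ and $a_l$ be the intervals and levels of $a$. Put $S_l=a_l^{q'}|I_l|$ and $S=\sum_l S_l$; we may assume $S>0$. Divide $I_l$ into $b_l=\max\{1,\lceil kS_l/S\rceil\}$ equal cells. On each cell let $v$ be the value of $G$ at the midpoint.

Then $|G-v|$ is at most $a_l$ times the distance to the midpoint. The integral of the $q$-th power of this bound is
$$\gamma_q^q\sum_lS_l^{1+q}b_l^{-q}\le\gamma_q^qS^{1+q}k^{-q}=\big(\gamma_q\|a\|_{q'}/k\big)^q.$$
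Approximate the bound from above by a fixed number of equal steps on each half of each cell, as in Lemma P.3. $\square$

**Proof of Theorem 4.1.** Define $w_*\asymp w_n$ by $B_n=Lw_*^{\beta-\nu}$. Equivalently,
$$\frac{\Gamma_d\cdot2L\kappa w_*^{\beta+1}}{2^d\,\Pi}=\frac{2m}{nf(0)} . \tag{P.5}$$
For large $n$ we have $k_0\le m\Pi\le nw_n$. By **N.3**, $k_0=o(m)$, and so $m\to\infty$. The choices in (a) likewise give $K=o(m)$ and $\lambda=o(m)$.

Below, $\eta\in(0,1)$ is arbitrary and fixed, and $\epsilon_1>0$ is fixed and small in terms of $\eta$. The implied constants do not depend on $n$, on the regression functions or on the contamination.

*(a)* Put $w=(1+\eta)w_*$ and work on $\Omega$, whose probability tends to one. Suppose that a compatible pair has $|g^{(\nu)}(t)|\ge2Lw^{\beta-\nu}$.

For $j\ge d$, the functions $s_j-\tilde s_j$ are polynomials of degree less than $\nu$. Therefore
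$$G(x)=\frac{\Delta_d(t+wx)}{2Lw^{\beta-d}}$$
belongs to $\Sigma(\beta-d,1)$ and satisfies $|G^{(\nu-d)}(0)|\ge1$. Apply Lemma P.5(b) with $\epsilon_1$. For large $n$, the interval $J=[t-Tw,t+Tw]$ lies in $W$. On $J$ we obtain a minorant of $\Delta_d$ with $O(1)$ steps, supremum $O(w^{\beta-d})$ and $\|\cdot\|_{1/(d+1)}$ at least $(1-\epsilon_1)2L\kappa w^{\beta+1}$.

For $j=d-1,\dots,0$, apply Lemma P.3 to $\Delta_j$ on $J$, with $q=1/(j+1)$ and $k'=\lceil\epsilon_1k_j\rceil$. By **N.2**, the incoming minorant has $o(k_j)$ steps. By (P.2), it follows that $N+k+k'\le2(1+\epsilon_1)k_j$ for large $n$.

The final minorant $a$ has $O(k_0)$ steps, which is at most $K$ for large $n$. It has supremum $O(w^\beta/\Pi)=o(1)$ and, by (P.5),
$$\|a\|_1\ge\frac{(1-\epsilon_1)^{d+1}}{(1+\epsilon_1)^d}\,(1+\eta)^{\beta+1}\frac{2m}{nf(0)}\ge(1+\eta)\frac{2m}{nf(0)} .$$
Since $\chi(x)\sim2f(0)x$ as $x\to0$, the left side of (P.1) is at least $(1+\eta-o(1))4m$. The right side is $(1+o(1))4m$, a contradiction.

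The true pair is compatible. Hence the supremum in (3) exceeds $\varphi^{(\nu)}(t)$ by an amount in $[0,2Lw^{\beta-\nu}]$, and the infimum falls short of it by an amount in the same interval. The midpoint therefore has error at most $Lw^{\beta-\nu}=(1+\eta)^{\beta-\nu}B_n$.

*(b)* Put $w=(1-\eta)w_*$. By Lemma P.5(a), there is an admissible compactly supported $G$ with $\|G\|_{1/(d+1)}<(1+\epsilon_1)\kappa$. Let $g$ be a $d$-fold primitive of $2Lw^{\beta-d}G((x-t)/w)$. Then $g\in\Sigma(\beta,2L)$ and $g^{(\nu)}(t)=2Lw^{\beta-\nu}$. Moreover, $|g^{(d)}|$ is bounded by a step function with $O(1)$ pieces and $\|\cdot\|_{1/(d+1)}$ at most $(1+\epsilon_1)2L\kappa w^{\beta+1}$.

Start from $D_d=g$. For $j=d-1,\dots,0$, apply Lemma P.6 to $D_{j+1}^{(j)}$, with $q=1/(j+1)$ and $k=\lceil(2-\epsilon_1)k_j\rceil$. If $v$ is the resulting step function, put
$$v_j(x)=v(x)x^j/j!,\qquad D_j=D_{j+1}-v_j .$$
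Then $D_j^{(j)}=D_{j+1}^{(j)}-v$ on each piece, so the lemma supplies the bound needed at the next stage. By **N.2**, $v_j$ has at most $2k_j-2$ breakpoints for large $n$. At the end, $|D_0|$ is bounded by a step function $a$ with $O(k_0)$ pieces, and (P.5) gives
$$\|a\|_1\le(1-\eta)\frac{2m}{nf(0)} .$$

A piecewise polynomial is a polynomial plus one truncated polynomial for each breakpoint. Dividing the breakpoints into two groups, we can write $v_j=s_j^--s_j^+$, where each term has degree at most $j$ and at most $k_j$ pieces. Put $\varphi^\pm=\pm g/2$ and $s^\pm=\sum_js_j^\pm$. Both pairs are allowed by the model and are nonrandom, and
$$(\varphi^++s^+)-(\varphi^-+s^-)=D_0 .$$

Under **N.1**, the total variation distance between $f$ and its translate by $x$ is at most $\min\{1,f(0)|x|\}$. Couple the two samples independently, coordinate by coordinate. The expected number of differences is at most
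$$nf(0)\|a\|_1+O(k_0)\le(1-\eta+o(1))\,2m .$$
By Chebyshev's inequality, there are at most $2m$ differences with probability tending to one. On that event, changing at most $m$ observations in each sample makes the samples identical.

The two values of $\varphi^{(\nu)}(t)$ are $\pm Lw^{\beta-\nu}$. Hence, under one of the two hypotheses, the error is at least $(1-\eta)^{\beta-\nu}B_n$ with probability at least $1/2-o(1)$. $\square$

**Proof of Theorem 5.1(a).** Let $T_{\theta,\theta'}=T_{\theta',\theta}$ be the estimator of Theorem 3.1 for model $\theta\vee\theta'$, with $z=\Lambda^2$. The assumptions on $\rho$ ensure that $R_z(\theta\vee\theta')\le c_0\sigma$.

If model $\theta$ holds, so does every model $\theta\vee\theta'$. By a union bound, with probability at least $3/4$,
$$|T_{\theta,\theta'}-\varphi^{(\nu)}(t)|\le C_1\Lambda R(\theta\vee\theta')\qquad\text{for all }\theta'\in\Theta. \tag{P.6}$$
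Call $\theta$ *plausible* if $|T_{\theta,\theta}-T_{\theta,\theta'}|\le2C_1\Lambda R(\theta\vee\theta')$ for all $\theta'\in\Theta$. Since $R$ is nondecreasing in each coordinate, (P.6) makes the true $\theta$ plausible.

If $\theta$ and $\theta'$ are both plausible, then
$$|T_{\theta,\theta}-T_{\theta',\theta'}|\le4C_1\Lambda\{\rho(\theta)+\rho(\theta')\}.$$
So the closed intervals with centres $T_{\theta,\theta}$ and radii $4C_1\Lambda\rho(\theta)$, for plausible $\theta$, intersect pairwise. They therefore have a common point. Take the smallest such point as the estimator, or zero if no model is plausible. Under (P.6), its error is at most $4C_1\Lambda\rho(\theta)+C_1\Lambda R(\theta)\le6C_1\Lambda\rho(\theta)$. $\square$

**Proof of Corollary 5.1.** Each model satisfies (6). Their coordinatewise maximum satisfies (6) exactly when $mk_0=o(n)$. In that case use the estimator for the maximum. Otherwise apply Theorem 5.1(b) and $R\ge V(1)$. $\square$

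**Proof of (5) and Corollary 5.2.** Put $m_n=n^{\beta/(2\beta+1)}$ and
$$x(\theta)=\max\big\{(k_0\Pi^2)^{1/(2\beta+1)},\ (m\Pi/m_n)^{1/(\beta+1)}\big\},\qquad h=n^{-1/(2\beta+1)}x(\theta).$$
If $h\le1$, then $h^{\beta-\nu}\le V(h)\le2h^{\beta-\nu}$. Consequently $R(\theta)/\{r_nx(\theta)^{\beta-\nu}\}$ lies in $[1,2]$. If $h>1$, then $R\ge V(1)>1$. This proves (5).

We claim that
$$x(\theta\vee\theta')\le X^\tau,\qquad X=\max\{x(\theta),x(\theta')\}. \tag{P.7}$$
Let $\Pi'$ and $\Pi_\vee$ be the products for $\theta'$ and $\theta\vee\theta'$. Since $k_0\ge\Pi^{1/\nu}$, and likewise for $\theta'$, both $\Pi$ and $\Pi'$ are at most $X^{\nu(2\beta+1)/(2\nu+1)}$.

For the second term in $x(\theta\vee\theta')$, we may assume by symmetry that $m\ge m'$. Then
$$m\Pi_\vee/m_n\le(m\Pi/m_n)\,\Pi'\le X^{(\beta+1)\tau}.$$
For the first term, we may assume that $k_0\ge k_0'$. Since $\Pi'/k_0'\le(\Pi')^{(\nu-1)/\nu}$,
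$$k_0\Pi_\vee^2\le k_0\Pi^2(\Pi'/k_0')^2\le X^{(2\beta+1)\{1+(2\nu-2)/(2\nu+1)\}}\le X^{(2\beta+1)\tau}.$$
The last inequality uses $\nu(2\beta+1)/(\beta+1)>2\nu-1$. This proves (P.7).

Put $\rho(\theta)=2r_nx(\theta)^{\tau(\beta-\nu)}$. Let $\Theta$ consist of the models in which $m$ is zero or a power of two, all the $k_j$ are powers of two, and $\rho(\theta)\le c/\sqrt{\log\log n}$. Then $|\Theta|\le(C\log n)^{\nu+1}$, and (P.7) verifies the hypothesis of Theorem 5.1(a). Rounding $m$ and the $k_j$ up to this grid changes $x(\theta)$ by at most a constant factor. The upper bound follows.

For the converse, take $X=n^\epsilon$ with $\epsilon>0$ small. Let $\theta$ have $\lfloor m_nX^{\beta+1}\rfloor$ outliers and no breaks. Let $\theta'$ have no outliers and $k_0=\dots=k_{\nu-1}=\lfloor X^{(2\beta+1)/(2\nu+1)}\rfloor$. Then
$$R(\theta)\asymp R(\theta')\asymp r_nX^{\beta-\nu},\qquad R(\theta\vee\theta')\asymp r_nX^{\tau(\beta-\nu)}.$$
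By Theorem 5.1(b), every estimator has risk at least $cr_nX^{\tau(\beta-\nu)}$ in one of the two models. This excludes every exponent smaller than $\tau$. $\square$
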